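# A Density Proof of Universal Inference for Mean Estimates within the Exponential Dispersion Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delong and Wüthrich (2025) validate mean estimates within the Exponential Dispersion Family (EDF) by a sub-sampled split Likelihood Ratio Test (LRT). Their main theorem says that the test statistic is an exact e-variable and that the test keeps its level in finite samples. We derive both claims from one observation: the test statistic times the null density of the whole sample is a probability density. No moment generating function and no general theorem on universal inference is needed. The same observation covers their $L_q$-likelihood ratio tests (L$q$RTs), because the maximal power test is itself a split LRT. We also show that the sub-sampled maximal power test, whose validity they left open, can have a type I error arbitrarily close to one, and we give a valid replacement.

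**Keywords.** Mean-calibration, mean-specification, e-values, split Likelihood Ratio Test.

## 1 Introduction

Suppose that a response $Y$ is predicted from features $\mathbf X$ by a regression function $\mu$. Two requirements on such a prediction are in common use.

**Definition 1.** We call $\mu$ *mean-calibrated* if $\mathbb E[Y\mid\mu(\mathbf X)]=\mu(\mathbf X)$, almost surely.

**Definition 2.** We call $\mu$ *mean-specified* if $\mathbb E[Y\mid\mathbf X]=\mu(\mathbf X)$, almost surely.

In insurance pricing, the first property says that each price class covers its own expected claims. The second says the same of each risk profile.

Wasserman et al. (2020) introduced the split LRT, which fits an alternative on one part of the data, evaluates a likelihood ratio on the other part, and rejects at the critical value $1/\alpha$. They also proposed averaging over splits, which was studied further by Dunn et al. (2023). Henzi et al. (2024) combined the method with isotonic regression to test calibration for binary responses. Delong and Wüthrich (2025), abbreviated DW, extended this test to the EDF. Their Theorem 2, which establishes its validity, is our main subject.

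DW condition on the training sample, evaluate the conditional mean of the statistic with the moment generating function of the EDF, and then invoke the general theorem on universal inference. For their maximal power statistic they also need a lemma on suprema of comonotonic variables; see Blier-Wong and Wang (2024) and Ramdas and Wang (2025, Lemma 15.4). We instead write the sub-sampled statistic as an ordinary likelihood ratio of two densities for the whole sample. The only property of the EDF densities that enters is that they are positive and integrate to one. Theorem 2 of DW follows at once, and their Theorems 3 and 6 become special cases.

The closest earlier argument is that of Wasserman et al. (2020, Sections 2 and 5). They cancel the null density at a fixed parameter, pass to the fitted parameter by conditioning, compare with the null maximum likelihood estimator, and average. The cancellation in our proof is theirs, and bounding a rejection probability by comparing two densities goes back at least to Wald (1945). Measured against their argument specialized to this setting, our proof of the main theorem is a streamlining and contains no new principle. Measured against DW, it removes the moment generating function, the general theorem and the comonotonicity lemma.

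Section 2 fixes the model. Section 3 proves the main theorem and treats the L$q$RTs. Section 4 concludes, and Appendix A answers the open question of DW.

## 2 Statistical set-up

For a case weight $v>0$, the EDF densities are
$$
p_v(y;\theta)=\exp\left(\frac{y\theta-\kappa(\theta)}{\phi^*/v}+a(y,v/\phi^*)\right),\qquad \theta\in{\rm int}(\boldsymbol\Theta), \tag{2.1}
$$
with respect to a $\sigma$-finite measure $\nu_v$. The effective domain $\boldsymbol\Theta$ is an interval, $\kappa''>0$ on its interior, and the mean is $\kappa'(\theta)$.

The test sample $(Y_i,\mathbf X_i,V_i)_{i=1}^n$ is i.i.d. Given $(\mathbf X_i,V_i)$, the response $Y_i$ has density $p_{V_i}(\cdot\,;\Psi(\mathbf X_i))$ for an unknown function $\Psi$. The regression function $\widehat\mu$ under test is fixed and takes values in $\kappa'({\rm int}(\boldsymbol\Theta))$. We set $\widehat\Theta_i=(\kappa')^{-1}(\widehat\mu(\mathbf X_i))$. The assumptions of DW are the following.

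- **(A)** The function $\kappa$ is known.
- **(B)** The dispersion $\phi^*$ is known.
- **(C)** $\mathbb E[Y\mid\widehat\mu(\mathbf X)]$ is a non-decreasing function of $\widehat\mu(\mathbf X)$.
- **(D)** $\mathbb E[Y\mid\mathbf X]$ is a strictly increasing function of $\widehat\mu(\mathbf X)$.
- **(E)** The isotonic mean estimates used below lie in $\kappa'({\rm int}(\boldsymbol\Theta))$.

Under (D) we have $\mathbb E[Y\mid\mathbf X]=\mathbb E[Y\mid\widehat\mu(\mathbf X)]$, so calibration and specification coincide. Since $\kappa'$ is injective, both specification and calibration under (D) amount to
$$
\mathcal H_0:\quad \Psi(\mathbf X_i)=\widehat\Theta_i\ \text{ almost surely},\qquad i=1,\dots,n.
$$
Let $\mathcal P$ be the set of probability measures satisfying $\mathcal H_0$. A random variable $E\ge0$ is an *exact e-variable* for $\mathcal P$ if $\mathbb E_{\mathbb P}[E]=1$ for every $\mathbb P\in\mathcal P$.

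## 3 Universal inference for mean estimates

### 3.1 Sub-sampled split LRT within the EDF

The test of DW has a split ratio $s\in(0,1)$, a number of splits $B\ge1$ and a level $\alpha\in(0,1)$.

---

**Sub-sampled split LRT**

- For $b=1,\dots,B$, draw a validation set $\mathcal D_0^b\subset\{1,\dots,n\}$ of size $[ns]$ uniformly, independently of the data and of the other draws. Its complement is the training set $\mathcal D_1^b$.
- On $\mathcal D_1^b$, fit the $V_i$-weighted isotonic regression of $Y_i$ on $\widehat\mu(\mathbf X_i)$, and extend it to a step function $\widehat\mu_b^{\rm iso}$.
- For $i\in\mathcal D_0^b$, put $\widehat\Xi_i^b=(\kappa')^{-1}\big(\widehat\mu_b^{\rm iso}(\widehat\mu(\mathbf X_i))\big)$.
- Compute the split Likelihood Ratio Statistics (LRSs) and their average,
$$
E_b=\prod_{i\in\mathcal D_0^b}\frac{p_{V_i}(Y_i;\widehat\Xi_i^b)}{p_{V_i}(Y_i;\widehat\Theta_i)},\qquad \overline E_B=\frac1B\sum_{b=1}^BE_b. \tag{3.1}
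$$
- Reject $\mathcal H_0$ if $\overline E_B\ge1/\alpha$.

---

The split LRT is the case $B=1$. We call the features, weights and splits together the *design*. A quantity is *training-based* for split $b$ if it is a measurable function of the design and of $(Y_i)_{i\in\mathcal D_1^b}$. The parameters $\widehat\Xi_i^b$ are of this kind.

**Theorem 1** (DW, Theorem 2). *Assume (A), (B) and (E), together with (D) when testing calibration or (C) when testing specification. For every $B\ge1$:*

- *$\overline E_B$ is an exact e-variable for $\mathcal P$;*
- *$\mathbb P(\overline E_B\ge1/\alpha)\le\alpha$ for all $\mathbb P\in\mathcal P$ and $\alpha\in(0,1)$.*

*The same holds for any splits chosen independently of the data, repetitions allowed, and any training-based parameters $\widehat\Xi_i^b\in{\rm int}(\boldsymbol\Theta)$.*

**Proof:** It suffices to prove both claims given the design. Under $\mathcal H_0$, the responses then have density $p(\mathbf y)=\prod_{i=1}^np_{V_i}(y_i;\widehat\Theta_i)$ with respect to $\nu=\bigotimes_i\nu_{V_i}$, and
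$$
p(\mathbf y)\,E_b(\mathbf y)=\prod_{i\in\mathcal D_1^b}p_{V_i}(y_i;\widehat\Theta_i)\prod_{i\in\mathcal D_0^b}p_{V_i}(y_i;\widehat\Xi_i^b). \tag{3.2}
$$
This is a probability density: integrate first over the validation coordinates, on which $\widehat\Xi^b$ does not depend, and then over the training coordinates. Hence the average $r=p\,\overline E_B$ is a probability density, which is the first claim. On the rejection region we have $p\le\alpha r$, and integrating this inequality gives the second. ∎

**Remark 1.**

- The density $r$ describes the following experiment. Pick one of the $B$ splits at random, draw the training responses from the null model, and draw the validation responses from the model fitted to them. The statistic $\overline E_B=r/p$ is the likelihood ratio of this experiment against $\mathcal H_0$.
- Assumption (C) was not used, and (D) served only to identify $\mathcal H_0$.
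- The fitted factors in (3.2) may be any probability densities with respect to $\nu_{V_i}$. For example, a fitted Poisson mean of zero violates (E), but the theorem still holds if that factor is read as the point mass at zero.

### 3.2 Sub-sampled split L$q$RT within the EDF

For $q\in(0,1]$, put $\widehat\Xi_i^{b,q}=\widehat\Theta_i+q(\widehat\Xi_i^b-\widehat\Theta_i)$. The split $L_q$-likelihood ratio statistic of DW is $E_b^q=\exp(qZ_b-c_{b,q})$, where
$$
Z_b=\sum_{i\in\mathcal D_0^b}\frac{V_i}{\phi^*}Y_i\big(\widehat\Xi_i^b-\widehat\Theta_i\big),\qquad
c_{b,q}=\sum_{i\in\mathcal D_0^b}\frac{V_i}{\phi^*}\big(\kappa(\widehat\Xi_i^{b,q})-\kappa(\widehat\Theta_i)\big).
$$
For a finite set $\mathcal I\subset(0,1]$ containing $1$, their *mean power* and *maximal power* statistics are
$$
\overline E_B^{\rm mean}=\frac1{B|\mathcal I|}\sum_{b=1}^B\sum_{q\in\mathcal I}E_b^q,\qquad
\overline E_B^{\max}=\frac1B\sum_{b=1}^B\max_{q\in\mathcal I}E_b^q.
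$$

**Theorem 2** (DW, Theorems 3 and 6). *Under the assumptions of Theorem 1, $E_b^q$ and $\overline E_B^{\rm mean}$ are exact e-variables for $\mathcal P$. With critical value $1/\alpha$, each of $E_b^q$, $\overline E_B^{\rm mean}$ and $\max_{q\in\mathcal I}E_b^q$ gives a test with type I error at most $\alpha$.*

**Proof:** By (2.1), $E_b^q$ is the split LRS with the training-based parameters $\widehat\Xi_i^{b,q}\in{\rm int}(\boldsymbol\Theta)$. The statistic $\overline E_B^{\rm mean}$ is an average of $B|\mathcal I|$ such LRSs. Theorem 1 applies to both.

For the maximum, note that $E_b^q\ge1/\alpha$ if and only if
$$
Z_b\ \ge\ \frac{c_{b,q}+\log(1/\alpha)}{q}. \tag{3.3}
$$
Let $q_b$ be the smallest minimizer in $\mathcal I$ of the right-hand side. Then
$$
\Big\{\max_{q\in\mathcal I}E_b^q\ge1/\alpha\Big\}=\big\{E_b^{q_b}\ge1/\alpha\big\}.
$$
The right-hand side of (3.3) contains no validation response, so $q_b$ is training-based. Hence Theorem 1 applies to $E_b^{q_b}$. ∎

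Minimizing the threshold in (3.3) is the optimization of Chernoff (1952). Johnson (2013) uses the same device to construct uniformly most powerful Bayesian tests. In our setting it also shows how to sub-sample the maximal power test.

**Corollary 1.** *Under the assumptions of Theorem 1, $B^{-1}\sum_{b=1}^BE_b^{q_b}$ is an exact e-variable for $\mathcal P$. Rejecting when it is at least $1/\alpha$ gives a test of level $\alpha$, which for $B=1$ is the split maximal power L$q$RT.*

**Proof:** Apply Theorem 1 with the parameters $\widehat\Xi_i^{b,q_b}$, and use the equality of events above. ∎

For completeness, we also derive the two power results of DW. Fix the design, a split $b$, its training responses and an index $i\in\mathcal D_0^b$. Write
$$
\theta=\widehat\Theta_i,\quad \xi=\widehat\Xi_i^b,\quad \pi=\Psi(\mathbf X_i),\quad \eta_q=\theta+q(\xi-\theta),\quad p_\eta=p_{V_i}(\cdot\,;\eta).
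$$
Observation $i$ contributes the factor $L_q=p_{\eta_q}/p_\theta$ to $E_b^q$. Its conditional power and e-power are
$$
f(q)=\int L_q\,p_\pi\,d\nu_{V_i},\qquad F(q)=\int\log(L_q)\,p_\pi\,d\nu_{V_i}.
$$

**Theorem 3** (DW, Theorems 4 and 5). *Assume (A), (B) and (E), and let $\xi>\theta$ and $\pi>\theta$.*

- *(a) We have $f(q)\in(1,\infty]$ for all $q\in(0,1]$.*
- *(b) The unique maximizer of $F$ on $(0,1]$ is $\min\{1,(\pi-\theta)/(\xi-\theta)\}$.*
- *(c) Exactly one $\pi^*\in(\theta,\xi)$ satisfies $\kappa'(\pi^*)(\xi-\theta)=\kappa(\xi)-\kappa(\theta)$. If $\pi>\pi^*$, then $F>0$ on $(0,1]$. If $\pi<\pi^*$, then $F>0$ on $(0,q^*)$ and $F<0$ on $(q^*,1]$ for some $q^*\in(0,1)$.*

**Proof:** Both $L_q$ and $p_\pi/p_\theta$ are exponentials of strictly increasing affine functions on $\mathbb R$. Let $y_0$ be the point where the latter equals one. Since $L_qp_\theta$ is a density,
$$
f(q)-1=\int\big(L_q-L_q(y_0)\big)(p_\pi-p_\theta)\,d\nu_{V_i}.
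$$
The integrand is positive away from $y_0$, and $\nu_{V_i}$ is not concentrated at one point because $\kappa''>0$. This gives (a).

For the rest we use concavity, as DW do. We have $F(q)=\frac{V_i}{\phi^*}\big(g(\eta_q)-g(\theta)\big)$, where $g(\eta)=\kappa'(\pi)\eta-\kappa(\eta)$ is strictly concave with maximum at $\pi$. This gives (b), and it shows that $F$ is strictly concave, vanishes at $0$ and is positive just to the right of $0$. The mean value theorem and strict monotonicity of $\kappa'$ give a unique $\pi^*$. Finally,
$$
F(1)=\frac{V_i}{\phi^*}(\xi-\theta)\big(\kappa'(\pi)-\kappa'(\pi^*)\big)
$$
has the sign of $\pi-\pi^*$, which gives (c). ∎

## 4 Conclusions

The sub-sampled split LRS is a ratio of two probability densities for the whole sample, and this yields both exactness and control of the type I error. The mean power L$q$RT and the single-split maximal power L$q$RT differ from it only in the training-based parameters that are inserted. When the maximal power test is sub-sampled, the power parameter should be chosen from the training data, as in Corollary 1. Averaging the maxima themselves is not valid in general, as Appendix A shows.

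## Appendix A. Type I error of the sub-sampled maximal power L$q$RT

After their Theorem 6, DW ask whether $\mathbb P(\overline E_B^{\max}\ge1/\alpha)\le\alpha$ also holds for $B>1$. The answer is negative at every level and every split ratio. Nothing in Section 3 depends on this appendix.

To fix the interpolation, we let $\widehat\mu_b^{\rm iso}(x)$ be the fitted value at the largest training point not exceeding $x$, or at the smallest training point if there is none.

**Proposition 1.** *Let $\alpha,s,\delta\in(0,1)$. There are a Gaussian model satisfying $\mathcal H_0$ and (A)–(E), integers $n$ and $B$, and a finite set $\mathcal I\subset(0,1]$ containing $1$, such that*
$$
\mathbb P\big(\overline E_B^{\max}\ge1/\alpha\big)>1-\delta.
$$

**Proof:** *Step 1: choice of $B$.* Put
$$
h(x)=\sup_{t>0}e^{tx-t^2/2}=e^{\max(x,0)^2/2}.
$$
For i.i.d. standard normal variables $G_b$ we have $\mathbb E[h(G_b)]=\infty$. By the strong law of large numbers, we can fix $B\ge2$ with
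$$
\mathbb P\Big(\frac1B\sum_{b=1}^Bh(G_b)>1/\alpha\Big)>1-\delta/2. \tag{A.1}
$$

*Step 2: choice of the design.* Let $X_i$ be uniform on $\{1,\dots,m\}$, with $V_i=1$ and $\widehat\mu(x)=x$. Choose $c$ with $(1-s)c<1<(1-s^2)c$, and put $n=\lceil c\,m\log m\rceil$.

The number of uniform draws needed to see all $m$ values is a sum of independent geometric variables. It has mean $m\sum_{k\le m}1/k$ and variance at most $2m^2$, so its ratio to $m\log m$ tends to one in probability.

Each training set has $(1-s+o(1))n$ elements. The intersection of two validation sets has a hypergeometric size with mean $[ns]^2/n$ and variance at most $n$. Hence the union of two training sets has $(1-s^2+o_{\mathbb P}(1))n$ elements. The splits are independent of the features, so by the choice of $c$ the event
$$
A=\{\text{each training set misses a value in }\{1,\dots,m\},\text{ and no value is missed by two of them}\}
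$$
has probability tending to one as $m\to\infty$. Fix $m$ with $\mathbb P(A)>1-\delta/2$. Since $B\ge2$, on $A$ every value occurs in the sample.

*Step 3: the responses.* Let $Y_i=X_i+\sigma\varepsilon_i$, where $\varepsilon$ is a standard normal vector independent of the design. Here $\kappa(\theta)=\theta^2/2$ and $\phi^*=\sigma^2$, and $\mathcal H_0$ and (A)–(E) hold.

Let $d_b^\sigma\in\mathbb R^n$ have entries $\widehat\Xi_i^b-X_i$ on $\mathcal D_0^b$ and zero elsewhere. For $q=\sigma u\in(0,1]$,
$$
E_b^{q}=\exp\Big(u\langle d_b^\sigma,\varepsilon\rangle-\tfrac12u^2\|d_b^\sigma\|^2\Big). \tag{A.2}
$$
Isotonic regression is a projection onto a closed convex cone, so it is continuous in the responses. At $\sigma=0$ it reproduces them. Therefore $d_b^\sigma\to d_b$ as $\sigma\to0$, where $d_b$ depends only on the design. Its $i$-th entry is non-zero exactly when training set $b$ misses the value $X_i$.

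On $A$, the vectors $d_1,\dots,d_B$ are thus non-zero and have disjoint supports. Given any design in $A$, the variables $G_b=\langle d_b,\varepsilon\rangle/\|d_b\|$ are i.i.d. standard normal.

*Step 4: choice of $\mathcal I$ and $\sigma$.* Let $J_1\subset J_2\subset\cdots$ be non-empty finite sets whose union is the set of positive rationals, and put
$$
H_k=\frac1B\sum_{b=1}^B\max_{u\in J_k}\exp\Big(u\langle d_b,\varepsilon\rangle-\tfrac12u^2\|d_b\|^2\Big).
$$
On $A$, the variables $H_k$ increase to $B^{-1}\sum_bh(G_b)$. By (A.1) and $(1-\delta/2)^2>1-\delta$, we can fix $k$ with $\mathbb P(H_k>1/\alpha)>1-\delta$.

Take $\mathcal I=\sigma J_k\cup\{1\}$, which lies in $(0,1]$ for small $\sigma$. By (A.2), $\liminf_{\sigma\to0}\overline E_B^{\max}\ge H_k$ pointwise. Fatou's lemma along $\sigma=1/j$ now gives the claim for all large $j$. ∎

The example uses a very large $B$ and a very small dispersion. It rules out a general guarantee, but it does not conflict with the small type I errors in the simulations of DW.
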